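# THE GROWTH EXPONENT OF ADMISSIBLE PERIODIC STEP SIZES FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit Tikhonov method for the split feasibility problem with multiple output sets when the step sizes are positive and have period $p$. The largest mean step for which the method converges on all consistent problems in real Hilbert spaces has order $p^{\log_2(1+\sqrt2)-1}$, up to a power of $\log p$. Above this level, for all sufficiently small regularization parameters, we construct a consistent problem in $\ell^2$ with one output set on which the iterates grow geometrically. For the relaxed method with arbitrary subgradients, one step per period above the classical bound can already cause divergence.

**Keywords.** Counterexample; Multiple output sets; Periodic step sizes; Regularization; Split feasibility problem.

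**2020 Mathematics Subject Classification.** 65K05, 90C25.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $T_i:H\to H_i$ be bounded linear operators, and let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets. The *split feasibility problem with multiple output sets* reads:

$$\text{Find } u^*\in\Omega:=C\cap T_1^{-1}(Q_1)\cap\dots\cap T_m^{-1}(Q_m).\tag{1.1}$$

We always assume that $\Omega\ne\emptyset$. The case $m=1$ goes back to Censor and Elfving [3] and the general case to Reich et al. [8]. Put

$$\Psi(u)=\tfrac12\|(I-P_C)u\|^2+\tfrac12\sum_{i=1}^m\|(I-P_{Q_i})T_iu\|^2,\qquad F=\nabla\Psi,\qquad \gamma_F=\Big(1+\sum_{i=1}^m\|T_i\|^2\Big)^{-1}.$$

For a Lipschitz and strongly monotone operator $U:H\to H$, the explicit Tikhonov method is

$$u_{n+1}=u_n-\varepsilon_n\big(F(u_n)+t_nU(u_n)\big),\quad n\ge0.\tag{1.2}$$

In 2012, Yao et al. [13] proved the strong convergence of a projected version of (1.2), with $m=1$ and $U=I$, under conditions that include $|\varepsilon_{n+1}-\varepsilon_n|\to0$. In 2022, Reich and Tuyen [9] treated (1.2) with $\varepsilon_n/t_n\to0$. In 2025, Tuyen [11] showed that the steps may oscillate freely in an interval $[a,b]\subset(0,2\gamma_F/(1+2t_n\gamma_F))$, provided that

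$$\{t_n\}\subset(0,1),\qquad t_n\to0,\qquad \sum_{n}t_n=\infty.\tag{1.3}$$

The experiments in [11] use steps of period two.

We ask how large oscillating steps can be. Call a positive $p$-periodic sequence $\{\lambda_n\}$ *admissible* if (1.2), with $U=I$ and $\varepsilon_n=\lambda_n\gamma_F$, converges strongly to $P_\Omega0$ for every Problem (1.1), every $u_0$, and every $\{t_n\}$ satisfying (1.3). Let $M(p)$ be the supremum of the means of the admissible sequences of period $p$.

The steps covered by [11] have $\lambda_n<2$. Linear problems force $|\prod_{j=1}^p(1-x\lambda_j)|\le1$ on $[0,1]$, so Markov's inequality gives $M(p)\le2p$. Chebyshev steps (see Young [15]) show that this test gives nothing better. In this paper, we prove that

$$(\sqrt2-1)\,p^{\sigma-1}\le M(p)\le 2Kp^{\sigma-1}\log^K(3p),\qquad \sigma=\log_2(1+\sqrt2)=1.2715\ldots,\tag{1.4}$$

where $K$ is an absolute constant. The main result is the counterexample behind the second inequality.

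The exponent $\sigma$ is known from gradient descent on general smooth convex functions. Grimmer [4] studied periodic long steps, and Altschuler and Parrilo [1] obtained the rate $n^{-\sigma}$ with their silver steps. The first inequality in (1.4) is a perturbation argument based on these steps. In 2026, following Ma and Chen [7] and Jung et al. [6], Ye and Liu [14] proved that this exponent is optimal. Jeong and Hong [5] then obtained the sharp order. They also bounded the number of large steps in a schedule that contracts on all smooth strongly convex functions with a given condition number.

These lower bounds do not give (1.4), because the functions $\Psi$ form a much smaller class: $\sqrt\Psi$ is convex and vanishes on $\Omega$. This excludes even the Huber function, on which the known constructions are modelled. We borrow the chain of overshoots from [6, 7] and the slowly turning gradient from [14]. The new step is to superpose many chains so that their total value stays nearly constant over a period. The total can then serve as a *distance* to a convex set. We obtain the superposition from linear programming duality and a weighted form of the silver inequality.

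## 2. PRELIMINARIES

We write $q=1/\sigma$ and note that $q<4/5$. For a closed convex set $Q$ and $y\in Q$,

$$y=P_Qx\iff\langle x-y,\,y-y'\rangle\ge0\quad\forall y'\in Q.\tag{2.1}$$

The function $f=\gamma_F\Psi$ is convex, both $\nabla f$ and $\sqrt{2f}$ are $1$-Lipschitz, and

$$\|\nabla f(u)\|^2\le2f(u)\le\langle\nabla f(u),u-u^*\rangle\quad\forall u\in H,\ u^*\in\Omega;\tag{2.2}$$

see the proof of [11, Proposition 3.1].

**Lemma 2.1.** [12] *Let $\Delta_k\ge0$ and $\Delta_{k+1}\le(1-b_k)\Delta_k+b_kc_k$, where $b_k\in(0,1)$, $\sum b_k=\infty$, and $\limsup c_k\le0$. Then $\Delta_k\to0$.*

**Lemma 2.2.** [1, 16] *For each integer $k\ge0$, there are $2^k-1$ positive numbers $\lambda_j$ with sum $2^{k\sigma}-1$ and the following property. If $f$ is convex, $\nabla f$ is $1$-Lipschitz, $\min f=0$, and $x_{j+1}=x_j-\lambda_j\nabla f(x_j)$, then*

$$\sum_j\lambda_j\big[2f(x_j)+(1-\lambda_j)\|\nabla f(x_j)\|^2\big]\ge0.$$

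These are the silver steps. They are primitive in the sense of [16, Definition 2.7], by [16, Example 2.10 and Theorem 3.1]. Expanding the squared distances in that definition gives the inequality. The Hilbert space case follows by restricting $f$ to the span of a minimizer, the iterates, and their gradients.

**Lemma 2.3.** *If $h_1,\dots,h_p>0$ and $|\prod_j(1-xh_j)|\le1$ on $[0,1]$, then $\sum_jh_j^{3q/5}\le K_1p$ for an absolute constant $K_1$.*

*Proof.* For $y>0$, the extremal property of Chebyshev polynomials gives

$$\prod_j(1+h_j/y)\le\cosh\big(p\operatorname{arcosh}(1+2/y)\big)\le e^{2p/\sqrt y}.$$

Hence $\#\{j:h_j\ge y\}\le3p/\sqrt y$. Integrate this bound, using $3q/5<1/2$. $\square$

Inequalities of the type i) below are used in [6, 14]. We also need the weighted form ii).

**Lemma 2.4.** *Let $A,B\in(0,1)$, $c\in[1,3/2]$, $A+B+cAB\ge1$, and $0<\gamma\le q$.*

i) *If $\gamma\le q-(c-1)$, then $A^\gamma+B^\gamma\ge1$.*

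ii) *If $A^\gamma+B^\gamma\ge1$, then, for all $v\ge0$,*
$$\frac1{A^{-\gamma}+v/A}+\frac1{B^{-\gamma}+v}\ge\frac1{1+v}.$$

*Proof.* i) Put $s=\log_2(1+\sqrt{1+c})$. Differentiation in $c$ shows that $1/s\ge q-(c-1)$. Since $(1+cA)(1+cB)\ge1+c$, it suffices to prove that

$$G(x):=\log(1+cx^s)+\log\big(1+c(1-x)^s\big)\le\log(1+c)\quad\text{on }[0,1/2].$$

Equality holds at both endpoints. The derivative $G'$ has the sign of $k(1-x)-k(x)$, where $k(x)=x^{1-s}+cx$. This difference is concave on $(0,1/2]$ and vanishes at $1/2$. So once $G'$ is nonnegative it stays nonnegative, and $G$ is largest at an endpoint.

ii) The claim is equivalent to

$$(1+v)(B^{-\gamma}+v)\ge(B^{-\gamma}-1)(A^{-\gamma}+v/A).$$

The constant terms compare correctly because $A^\gamma+B^\gamma\ge1$. For the coefficients of $v$, we use

$$A\ge\frac{1-B}{1+3B/2}\ge\frac{1-B^{4/5}}{1+B^{4/5}}\ge\frac{1-B^\gamma}{1+B^\gamma}.$$

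The middle inequality is the arithmetic-geometric mean inequality $4B^{4/5}+B^{9/5}\ge5B$. $\square$

We now fix some absolute constants, without trying to optimize them. Put

$$c(h)=1+\frac{700}{\log h},\qquad R(h)=\Big(1+\frac{1200}{\log h}\Big)^{1/2}.$$

Choose $h_*>1$ so that, for all $h\ge h_*$,

$$c(h)\le\tfrac32,\quad R(h)^2\le2,\quad h^{1/5}\ge4h^{1/6}+2,\quad \Big(1+\frac1{\log h}\Big)^2R(h)\le c(h)\sqrt{1-h^{-4/5}}.\tag{2.3}$$

Let $\Phi(x)=x^q(\log x)^{-7000}$ for $x\ge D/2$, and extend $\Phi$ linearly to $[0,D/2]$ with $\Phi(0)=0$. Here $D$ is so large that $\Phi$ is increasing and concave, $\Phi(x)\le x^q$, and

$$x^q-x\ge\beta\quad\text{whenever }0<\beta\le1/D\text{ and }\beta/2\le x\le1/2.\tag{2.4}$$

For $\omega>0$, define

$$\psi(x,\omega)=\Big(\frac1{\Phi(x)}+\frac1{\omega x}\Big)^{-1},\qquad\psi(0,\omega)=0.$$

This function is nondecreasing in both variables. It is concave, and hence subadditive, in $x$. Moreover, $\psi(x,\omega)\le\min\{x^q,\omega x\}$.

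**Lemma 2.5.** *Let $x,y,b>0$, $s=x+y+b$, $h\ge h_*$, and $b\le c(h)xy/s$. Then*

$$\psi(s,\omega)\le\psi(x,\omega)+\psi(y,\omega s/y)+D+b/h.$$

*Proof.* By subadditivity, the inequality holds with $b^q$ in place of $D+b/h$. This settles the cases $b\le D$ and $b\ge h^5$.

Let $D<b<h^5$, so that $x,y\ge D/2$. Put $A=x/s$, $B=y/s$, and $\gamma=q-7000/\log s>0$. Then $A+B+c(h)AB\ge1$. We claim that $A^\gamma+B^\gamma\ge1$.

If $s\le b^2$, then $c(h)-1\le7000/\log s$, and Lemma 2.4 i) applies. If $s>b^2$, then $\beta=b/s<1/D$ and $\min\{A,B\}\in[\beta/2,1/2]$. In this case (2.4) gives $A^q+B^q\ge A+B+\beta=1$. This proves the claim.

Since $\log x/\log s\le A^{1/\log s}$, we have $\Phi(x)\ge A^\gamma\Phi(s)$. Likewise $\Phi(y)\ge B^\gamma\Phi(s)$. Now apply Lemma 2.4 ii) with $v=\Phi(s)/(\omega s)$. $\square$

## 3. MAIN RESULTS

We begin with the convergence result.

**Theorem 3.1.** *Let $2^k\le p<2^{k+1}$. Let one period of $\{\lambda_n\}$ consist of $p-2^k+1$ ones followed by the steps of Lemma 2.2. If $\varepsilon_n=\lambda_n\gamma_F$ and (1.3) holds, then the sequence (1.2) converges strongly to the unique $u^*\in\Omega$ such that $\langle U(u^*),y-u^*\rangle\ge0$ for all $y\in\Omega$.*

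*Proof.* Put $f=\gamma_F\Psi$ and $V=\gamma_FU$, and let $\beta>0$ be a strong monotonicity constant of $V$. Consider one period, relabelled as $u_0,\dots,u_p$, and put

$$\bar t=\sum_{j<p}\lambda_jt_j,\qquad\Delta=\|u_0-u^*\|,\qquad r=\sqrt{2f(u_0)}\le\Delta,\qquad\eta=\bar t(1+\Delta).$$

Let $x_0=u_0$ and $x_{j+1}=x_j-\lambda_j\nabla f(x_j)$. Induction on $j\le p$ gives $\|x_j-u_0\|=O(r)$ and $\|u_j-x_j\|=O(\eta)$, with constants that are the same for every period.

Expand $\|u_{j+1}-u^*\|^2$, use (2.2), and sum over $j<p$. Since $\sqrt f$, $\nabla f$, and $V$ are Lipschitz, we obtain

$$\|u_p-u^*\|^2\le\Delta^2-\sum_{j<p}\lambda_j\big[4f(x_j)-\lambda_j\|\nabla f(x_j)\|^2\big]-2\bar t\langle V(u_0),u_0-u^*\rangle+O(\eta r+\eta^2).$$

By (2.2) and Lemma 2.2, the silver steps contribute a nonnegative amount to the sum. Each unit step contributes at least $2f(x_j)$. The sum is therefore at least $r^2$.

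We now attach the index $i$ to the period that starts at $u_{ip}$. By Young's inequality and strong monotonicity, for large $i$,

$$\Delta_{i+1}^2\le(1-\beta\bar t_i)\Delta_i^2+\bar t_ic_i,\qquad c_i=2\langle V(u^*),u^*-u_{ip}\rangle-\frac{r_i^2}{2\bar t_i}+O(\bar t_i).$$

Since $c_i\le\beta\Delta_i^2/2+O(1)$, the sequence $\{\Delta_i\}$ is bounded. Along any subsequence with $c_i\ge0$, we have $r_i\to0$. By the weak lower semicontinuity of $f$, the weak cluster points of $u_{ip}$ along that subsequence lie in $\Omega$. The variational inequality then gives $\limsup c_i\le0$.

Lemma 2.1 yields $\Delta_i\to0$. The other iterates of the $i$th period lie within $O(r_i+\eta_i)$ of $u_{ip}$, so $u_n\to u^*$. $\square$

The counterexample needs three propositions. We write $(l,r]=\{l+1,\dots,r\}$. For sequences $\{a_j\}$ and $\{b_j\}$, we put

$$s_{lr}=\sum_{l<j\le r}a_j+\sum_{l<j<r}b_j.\tag{3.1}$$

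**Proposition 3.1.** *For $1\le j\le n$, let $a_j,b_j\ge0$, $\bar h_j\ge h_*$, and $\omega_j\ge\omega_0>0$. Suppose that*

$$\omega_rb_r\le c(\bar h_r)\,\omega_ls_{lr}\quad\text{for all }0\le l<r\le n.\tag{3.2}$$

*Then $Z=\sum_j(a_j+b_j)$ satisfies*

$$\psi(Z/3,\omega_0)\le\sum_{j=1}^n\big[\psi(a_j,\omega_{j-1})+D+b_j/\bar h_j\big].\tag{3.3}$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Fix $Z$ and all $\omega_j$ and $\bar h_j$. The permitted vectors $(a,b)$ form a polytope on which the right side of (3.3) is concave. We may therefore assume that $(a,b)$ is a vertex.

If $b_n=0$, delete the last index and use induction and subadditivity. If $b_j=0$ for some $j<n$, delete the index $j$, replace $a_{j+1}$ by $a_j+a_{j+1}$, and replace $\omega_{j-1}$ by $\min\{\omega_{j-1},\omega_j\}$. This preserves $Z$, $\omega_0$, and the hypotheses. It does not increase the right side of (3.3), so induction applies.

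Suppose that all $b_j>0$. Then all $a_j>0$ by (3.2). Hence equality holds in (3.2) for at least $2n-1$ intervals $(l,r]$, which we call *tight*.

Two tight intervals are nested or disjoint. Indeed, if $(l,r]$ and $(l',r']$ were tight with $l<l'<r<r'$, then

$$\frac{s_{lr}}{s_{l'r}}\le\frac{\omega_{l'}}{\omega_l}\le\frac{s_{lr'}}{s_{l'r'}}.$$

This is impossible, since $s_{lr}/s_{l'r}=1+(s_{ll'}+b_{l'})/s_{l'r}$ is strictly decreasing in $r$.

A family of nonempty, pairwise nested or disjoint subsets of an $n$-point set has at most $2n-1$ members. If it has that many, it is a full binary tree whose root is the whole set and whose leaves are the singletons. Thus $(0,n]$ is tight, and every tight $(l,r]$ with $r-l\ge2$ splits into tight intervals $(l,j]$ and $(j,r]$. The three equalities give

$$\omega_j=\omega_l\frac{s_{lr}}{s_{jr}},\qquad b_j=c(\bar h_j)\frac{s_{lj}s_{jr}}{s_{lr}}.$$

By Lemma 2.5,

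$$\psi(s_{lr},\omega_l)\le\psi(s_{lj},\omega_l)+\psi(s_{jr},\omega_j)+D+b_j/\bar h_j.$$

Summing over the tree bounds $\psi(s_{0n},\omega_0)$ by the right side of (3.3). Finally, $b_n\le\frac32s_{0n}$ by (3.2), so $s_{0n}\ge Z/3$. $\square$

Now let $\{h_j\}_{j\in\mathbb Z}$ be positive and $p$-periodic, and put $S=h_1+\dots+h_p$. Set $b_j=h_j$ if $h_j\ge h_*$, and $b_j=0$ otherwise. Put

$$a_j=h_*+h_j^{3/5},\qquad\bar h_j=\max\{h_j,h_*\},\qquad c_j=c(\bar h_j),\qquad\Theta=\Phi^{-1}\Big(12\sum_{j=1}^p(a_j^q+D+1)\Big).$$

For $\alpha=(l,r]$, we write $s_\alpha=s_{lr}$, and we say that $\alpha$ *starts* at $l$ and *ends* at $r$.

In the counterexample, each interval $\alpha$ carries a gradient of squared length about $\mu_\alpha$. It uses up a squared distance of about $\mu_\alpha s_\alpha^2$, and its last step creates a squared distance of about $\mu_\alpha b_r^2$. The next proposition provides weights that create much more distance than they use, while the total function value stays bounded at all times.

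**Proposition 3.2.** *If $S\ge2\Theta$, then there are weights $\mu_\alpha\ge0$ on the intervals of length at most $p$, invariant under translation by $p$, such that, for every $j$,*

$$\sum_{\alpha\ni j}\mu_\alpha s_\alpha\le1,\qquad\Gamma_j:=\frac{b_j^2}{c_j^2}\sum_{\alpha\text{ ends at }j}\mu_\alpha-\sum_{\alpha\text{ starts at }j}\mu_\alpha s_\alpha^2\ge0,\tag{3.4}$$

*and $\Gamma:=\Gamma_1+\dots+\Gamma_p\ge S^2/(192\Theta)$.*

*Proof.* Maximize $\Gamma$ subject to (3.4). This finite linear program is feasible and bounded. By duality, there are $p$-periodic numbers $W_j\ge1$ and $\pi_j\ge0$ with $\sum_{j=1}^p\pi_j\le\Gamma$ and

$$W_rb_r^2/c_r^2\le W_ls_{lr}^2+s_{lr}\,\pi(l,r]\qquad(0<r-l\le p),\tag{3.5}$$

where $\pi(l,r]=\sum_{l<j\le r}\pi_j$. Dividing by $\min_jW_j$, we may assume that this minimum is $1$.

Put $\chi=S/(2\Theta)\ge1$. Let $l<r$ be consecutive members of $\{j:W_j\le\chi^2\}$, so that $r-l\le p$. For $l\le j\le r$, put $\omega_j=\max\{1,\sqrt{W_j}/\chi\}$. Put $\tilde b_j=b_j$ for $j<r$, and $\tilde b_r=b_r/\chi$. Taking square roots in (3.5) gives

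$$\omega_j\tilde b_j\le c_j\omega_i\Big(s_{ij}+\frac{\pi(i,j]}{\chi^2\omega_i^2}\Big),\qquad l\le i<j\le r.\tag{3.6}$$

We absorb the last term by enlarging the numbers $a_j$. Start with all $a_j'=0$. For each $k\in(l,r]$ and each integer $\nu\ge0$, take the last $i\in\{l,\dots,k-1\}$ with $\omega_i<2^{\nu+1}$, and add $4^{-\nu}\pi_k/\chi^2$ to $a'_{i+1}$. Such an $i$ exists because $\omega_l=1$. Then

$$\sum_{i<k\le j}a'_k\ge\frac{\pi(i,j]}{\chi^2\omega_i^2},\qquad\sum_{l<k\le r}a_k'\omega_{k-1}\le\frac{4\pi(l,r]}{\chi^2}.$$

For the first inequality, use the $\nu$ with $2^\nu\le\omega_i<2^{\nu+1}$. For the second, sum a geometric series.

By (3.6), the numbers $a_j+a_j'$ and $\tilde b_j$, $j\in(l,r]$, satisfy (3.2). Let $Z$ be their total. Apply Proposition 3.1 with every $\omega_j$ multiplied by $\Phi(Z)/Z$. Concavity and subadditivity of $\psi$ give

$$\frac{\Phi(Z)}6\le\sum_{l<j\le r}(a_j^q+D+1)+\frac{\Phi(Z)}Z\cdot\frac{4\pi(l,r]}{\chi^2}.$$

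One of the two terms on the right is at least $\Phi(Z)/12$. Therefore

$$\frac1\chi\sum_{l<j\le r}h_j\le Z\le\Phi^{-1}\Big(12\sum_{l<j\le r}(a_j^q+D+1)\Big)+\frac{48\pi(l,r]}{\chi^2}.$$

Sum over the intervals $(l,r]$ that make up one period. Since $\Phi^{-1}$ is superadditive, $S\le\chi\Theta+48\Gamma/\chi$. This is the assertion. $\square$

We next describe the motion attached to one interval. It is an explicit variant of the bending construction of Ye and Liu [14]. A loss of order $1/\log h$ also appears in [5].

**Proposition 3.3.** *Let $l<r$ and $h_r\ge h_*$, and put $\zeta_j=1+\sum_{j\le n<r}h_n$. There are distinct vectors $v_j\in[0,\infty)^2$, $j\in(l,r]$, with*

$$1\le\|v_j\|\le R(h_r),\qquad v_r=\Big(h_r^{-2/5},\sqrt{1-h_r^{-4/5}}\Big),$$

*and with the following property. For any $k_n\in[h_n,2h_n]$, put*

$$z_j=\sum_{j\le n<r}k_nv_n,\qquad\phi_j=1+\sum_{j\le n<r}k_n\frac{3\|v_n\|^2+\|v_{n+1}\|^2}4,\qquad L_j(z)=\phi_j+\langle v_j,z-z_j\rangle.$$

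*Then, for all $i,j\in(l,r]$,*

i) $\zeta_j\le\phi_j\le4\zeta_j$;

ii) $\phi_i-L_j(z_i)\ge\|v_i-v_j\|^2/24$;

iii) *$L_j(z)\le-1$ whenever $z=(z',z'')$ satisfies $z'\le-h_r^{3/5}$ and $z''\le z_{l+1}''$.*

*Proof.* Put $\Lambda=\frac16\log h_r$, which is at least $200$ by (2.3). For $\zeta\ge1$, put

$$\tau(\zeta)=\min\{\log\zeta,\Lambda\}+1-1/\zeta,\qquad\tau_j=\tau(\zeta_j).$$

Define $v_j=v(\tau_j)$, where

$$v(\tau)=\Big(1+\frac{100\tau}{\Lambda^2}\Big)^{1/2}(\cos\vartheta,\sin\vartheta),\qquad\vartheta=\max\{0,1-\tau/\Lambda\}\arccos h_r^{-2/5}.$$

The function $\tau$ is strictly increasing and $2$-Lipschitz, with values in $[0,\Lambda+1)$. This gives the stated properties of the $v_j$ and assertion i). Differentiating $v$, we also get

$$\|v_i-v_j\|^2\le\Big(\frac{2500}{\Lambda^4}+\frac{\pi^2}{2\Lambda^2}\Big)(\tau_i-\tau_j)^2\le\frac6{\Lambda^2}(\tau_i-\tau_j)^2.\tag{3.7}$$

ii) Fix $j$, and put $y(\zeta)=|\tau(\zeta)-\tau_j|$. Let $J$ be the integral of $y$ over the interval between $\zeta_i$ and $\zeta_j$. Since $\tau$ is $2$-Lipschitz, $J\ge(\tau_i-\tau_j)^2/4$. We have

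$$\beta_n:=\frac{3\|v_n\|^2+\|v_{n+1}\|^2}4-\langle v_n,v_j\rangle=\frac{25}{\Lambda^2}(\tau_n+\tau_{n+1}-2\tau_j)+\frac12\|v_n-v_j\|^2.$$

The interval $[\zeta_{n+1},\zeta_n]$ has length $h_n$, and $\tau_{n+1}\le\tau\le\tau_n$ on it. Hence, if $i<j$,

$$\phi_i-L_j(z_i)=\sum_{i\le n<j}k_n\beta_n\ge25J/\Lambda^2.$$

If $i>j$, then (3.7) gives

$$\phi_i-L_j(z_i)=-\sum_{j\le n<i}k_n\beta_n\ge\frac1{\Lambda^2}\int_{\zeta_i}^{\zeta_j}(25y-6y^2)\,d\zeta.$$

Here $y=y_1+y_2$, where $y_1=\max\{0,\log(\min\{\zeta_j,e^\Lambda\}/\zeta)\}$ and $0\le y_2\le1$. The inequality $\int_0^Yx^2e^{-x}dx\le2\int_0^Yxe^{-x}dx$ shows that $\int y_1^2\le2\int y_1$. Thus $\int y^2\le\int(2y_1^2+2y_2)\le4J$.

In both cases $\phi_i-L_j(z_i)\ge J/\Lambda^2$, and ii) follows from (3.7).

iii) The second coordinate of $v_n$ vanishes unless $\zeta_n<e^\Lambda$. Hence $0\le z''_{l+1}\le2\sqrt2\,h_r^{1/6}$. The first coordinate of $v_j$ is at least $h_r^{-2/5}$, and $L_j(0)=L_j(z_r)\le1$ by ii). Therefore $L_j(z)\le1-h_r^{1/5}+4h_r^{1/6}\le-1$. $\square$

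We can now prove the main theorem.

**Theorem 3.2.** *There is an absolute constant $K$ with the following property. Let $\{\varepsilon_n\}$ be positive and $p$-periodic, with*

$$\varepsilon_1+\dots+\varepsilon_p\ge Kp^\sigma\log^K(3p).$$

*Let $m=1$, $C=H=\ell^2$, $H_1=\ell^2\times\mathbb R$, $T_1u=(u,0)$, and $U=I$. Then there is $t_*>0$ such that, for every $\{t_n\}\subset[0,t_*]$, one can choose a closed convex set $Q_1\ni0$ and a point $u_0$ for which the sequence (1.2) satisfies $\liminf\|u_n\|^{1/n}>1$.*

*Proof.* Put $h_n=\varepsilon_n/200$ for $n\in\mathbb Z$, and use the notation introduced before Proposition 3.2.

Suppose first that $|\prod_{j=1}^p(1-xh_j)|>1$ for some $x\in[0,1]$. Take a unit vector $u_0$, and let $Q_1$ be the hyperplane through $0$ with normal $(\sqrt{x/200}\,u_0,\sqrt{1-x/200})$. Then $u_{n+1}=(1-xh_n-\varepsilon_nt_n)u_n$, and the conclusion holds for small $t_*$.

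Otherwise Lemma 2.3 gives $\Theta\le K_2p^\sigma\log^{7000\sigma}(3p)$ with an absolute constant $K_2$. If $K$ is large enough, then $S\ge2\Theta$, $\delta:=1/\log S\le1/4$, and the weights of Proposition 3.2 satisfy $\Gamma\ge512S/\delta$. Note that $(1+\delta)^3\le2$.

**Step 1. Adding long intervals.** Choose an integer $\nu\ge64/\delta$, and put $N=\nu p$ and $\theta=(1+\delta)^{1/N}$. Give each *long* interval $\alpha=(l,l+N]$ the weight $\mu_\alpha=\Gamma_l/s_\alpha^2$.

Let $\mathcal A$ consist of all intervals $(l,r]$ with positive weight and $h_r\ge h_*$. It contains every long interval of positive weight, because $\Gamma_l>0$ forces $b_l>0$. From now on, all intervals belong to $\mathcal A$, and $l,r$ denote the endpoints of $\alpha$. By (3.4),

$$\sum_{\alpha\text{ starts at }j}\mu_\alpha s_\alpha^2\le\frac{b_j^2}{c_j^2}\sum_{\alpha\text{ ends at }j}\mu_\alpha\qquad\text{for all }j.\tag{3.8}$$

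Put $\eta_\alpha=\sqrt{\mu_\alpha}/R(h_r)$. Let $\bar\mu$ be the sum of $\eta_\alpha^2$ over the long intervals with $1\le l\le p$. Since $\sum_{j=1}^pa_j\le(\sum_{j=1}^pa_j^q)^\sigma\le\Theta\le S$, a long interval has $s_\alpha\le2\nu S$. Hence $\bar\mu\ge\Gamma/(8\nu^2S^2)$.

**Step 2. Choosing the distances.** Let $v_j^\alpha$ be the vectors of Proposition 3.3. For a $p$-periodic sequence $w$ with values in $[1,1+\delta]$, put $\rho_n=\theta^nw_n$. For $n\in\alpha$, the numbers $k_n=h_n\rho_n\theta^{-l}$ lie in $[h_n,2h_n]$. They define $z_j^\alpha$, $\phi_j^\alpha$, and $L_j^\alpha$. For $j\notin\alpha$, let $v_j^\alpha$, $\phi_j^\alpha$, and $L_j^\alpha$ be zero. The sequence

$$E_n(w)=\sum_\alpha\theta^{l-n}\eta_\alpha^2\phi_n^\alpha$$

is $p$-periodic and depends continuously on $w$. We show that it is nearly constant.

The intervals of length at most $p$ contribute at most $4$, by (3.4) and Proposition 3.3 i). The translates of a long interval $\alpha$ contribute

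$$\eta_\alpha^2\sum_{j\in\alpha,\ j\equiv n\ (\mathrm{mod}\ p)}\theta^{l-j}\phi_j^\alpha.$$

The numbers $\theta^{l-j}\phi_j^\alpha$ decrease on $\alpha$ and are at most $4\nu S$. So the last sum varies by at most $4\nu S$ as $n$ varies. It is also at least $\frac12\sum_{i=0}^{\nu-1}iS\ge\nu^2S/8$. Therefore

$$\frac{\max_nE_n-\min_nE_n}{\min_nE_n}\le\frac{4+4\nu S\bar\mu}{\nu^2S\bar\mu/8}\le\frac{256S}\Gamma+\frac{32}\nu\le\delta.$$

Thus $w\mapsto E(w)/\min_nE_n(w)$ maps $[1,1+\delta]^p$ continuously into itself. By Brouwer's theorem it has a fixed point, which we use from now on. For some $\kappa>0$,

$$\kappa\rho_n=\sum_\alpha\theta^l\eta_\alpha^2\phi_n^\alpha\qquad\text{for all }n\in\mathbb Z.\tag{3.9}$$

**Step 3. Constructing the orbit.** Define the nondecreasing sequences $X_\alpha,Y_\alpha$ and the numbers $d_\alpha,y_\alpha$ by

$$\big(X_\alpha(n),Y_\alpha(n)\big)=\eta_\alpha\sum_{j<n}h_j\rho_jv_j^\alpha,\qquad d_\alpha=X_\alpha(r+1),\qquad y_\alpha=Y_\alpha(r+1)-Y_\alpha(r).$$

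Proposition 3.3, (2.3), and $\delta\le1/\log h_r$ give

$$d_\alpha\le(1+\delta)^2\theta^l\sqrt{\mu_\alpha}\,s_\alpha,\qquad y_\alpha\ge(1+\delta)^2\theta^r\sqrt{\mu_\alpha}\,b_r/c_r.$$

By (3.8),

$$\sum_{\beta\text{ starts at }j}d_\beta^2\le G_j:=\sum_{\alpha\text{ ends at }j}y_\alpha^2.\tag{3.10}$$

Choose two orthonormal systems $\{e_\alpha\}$ and $\{o_\alpha\}$ in $\ell^2$ such that

$$\langle o_\alpha,e_\beta\rangle=\begin{cases}-y_\alpha d_\beta/G_j&\text{if $\alpha$ ends and $\beta$ starts at the same index $j$},\\0&\text{otherwise.}\end{cases}$$

Such systems exist. Indeed, the prescribed Gram matrix splits into finite blocks, one for each $j$. In each block, the rank-one matrix of cross products has norm at most $1$ by (3.10), so the block is positive semidefinite.

Let $J_\alpha(z',z'')=z'e_\alpha+z''o_\alpha$, and put

$$g_n=\sum_\alpha\eta_\alpha J_\alpha v_n^\alpha,\qquad x_n=-\sum_{j<n}h_j\rho_jg_j.$$

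If two different intervals share an index, the ranges of their maps $J_\alpha$ are orthogonal. Together with (3.9) and $\phi_n^\alpha\ge1$ on $\alpha$, this gives $\|g_n\|^2\le2\sum_{\alpha\ni n}\eta_\alpha^2\le4\kappa$. So the series converges and $\|x_n\|=O(\theta^n)$. The same orthogonality shows that the local coordinates

$$Z_\alpha(n):=\frac{J_\alpha^*(x_n-x_r)}{\theta^l\eta_\alpha}$$

equal $z_n^\alpha$ for $n\in\alpha$.

We claim that $Z_\alpha(n)$ satisfies the conditions of Proposition 3.3 iii) for $n\notin\alpha$. We have

$$\langle x_n,e_\alpha\rangle=-X_\alpha(n)+\frac{d_\alpha}{G_l}\sum_{\beta\text{ ends at }l}y_\beta Y_\beta(n),$$

$$\langle x_n,o_\alpha\rangle=-Y_\alpha(n)+\frac{y_\alpha}{G_r}\sum_{\beta\text{ starts at }r}d_\beta X_\beta(n).$$

Both for $n\le l$ and for $n>r$, the first identity gives

$$\langle x_n-x_r,e_\alpha\rangle\le X_\alpha(r)-d_\alpha=-\eta_\alpha\rho_rh_r^{3/5}\le-\theta^l\eta_\alpha h_r^{3/5}.$$

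The second identity shows that $\langle x_n,o_\alpha\rangle=0$ for $n\le l+1$. With (3.10), it shows that $\langle x_n,o_\alpha\rangle\le0$ for $n>r$. This proves the claim.

**Step 4. A strict inequality.** We show that there is $\delta_0>0$ such that, for all $i\ne j$,

$$\kappa\rho_i-\kappa\rho_j-\langle g_j,x_i-x_j\rangle\ge\frac{\rho_i}{200}\|g_i-g_j\|^2+\delta_0\theta^{\max\{i,j\}}.\tag{3.11}$$

By (3.9), the left side equals

$$\sum_\alpha\theta^l\eta_\alpha^2\big[\phi_i^\alpha-L_j^\alpha(Z_\alpha(i))\big].$$

Each bracket is at least $\|v_i^\alpha-v_j^\alpha\|^2/24$. If $\alpha$ contains both indices, this is Proposition 3.3 ii). If it contains exactly one, the bracket is at least $1$, by i) or iii). If it contains neither, both sides vanish.

If $i>j+N$, no interval contains both indices. The left side of (3.11) is then at least $\kappa\rho_i$, while $\|g_i-g_j\|^2\le16\kappa$. This gives (3.11).

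If $i\le j+N$, every $\alpha$ containing $i$ or $j$ has $\rho_i\le2\theta^l$. Since each of the two systems is orthonormal,

$$\frac{\rho_i}{200}\|g_i-g_j\|^2\le\frac{\rho_i}{100}\sum_\alpha\eta_\alpha^2\|v_i^\alpha-v_j^\alpha\|^2\le\frac1{50}\sum_\alpha\theta^l\eta_\alpha^2\|v_i^\alpha-v_j^\alpha\|^2.$$

A margin of at least $\frac1{24}-\frac1{50}$ times the last sum remains. Take a long interval $\alpha\ni j$. It has $\theta^l\ge\theta^{\max\{i,j\}}/2$ and $v_i^\alpha\ne v_j^\alpha$. Up to translation there are only finitely many intervals, so (3.11) follows with a uniform $\delta_0$.

**Step 5. Constructing the output set.** Given $\{t_n\}\subset[0,t_*]$, put $u_n=x_n$ for $n\le0$, and

$$u_{n+1}=(1-\varepsilon_nt_n)u_n-h_n\rho_ng_n\quad\text{for }n\ge0.\tag{3.12}$$

Then $u_{n+1}-x_{n+1}=(1-\varepsilon_nt_n)(u_n-x_n)-\varepsilon_nt_nx_n$. If $t_*\max_n\varepsilon_n\le1$, it follows that $\|u_n-x_n\|=O(t_*\theta^n)$, uniformly in $\{t_n\}$. So, for small $t_*$, inequality (3.11) holds with $u$ in place of $x$ and without its last term.

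Following the interpolation approach of [10], we define $Q_1$ from its intended projections. Put

$$\hat g_n=\Big(g_n,\sqrt{200\kappa-\|g_n\|^2}\Big),\qquad\hat u_n=T_1u_n-\frac{\rho_n}{200}\hat g_n,\qquad Q_1=\overline{\operatorname{conv}}\{\hat u_n:n\in\mathbb Z\}.$$

Since $\hat u_n\to0$ as $n\to-\infty$, we have $0\in Q_1$. The bound $\|g_n\|^2\le4\kappa$ gives $\|\hat g_i-\hat g_j\|^2\le2\|g_i-g_j\|^2$, that is, $\langle\hat g_i,\hat g_j\rangle\ge200\kappa-\|g_i-g_j\|^2$. Hence

$$\langle\hat g_j,\hat u_j-\hat u_i\rangle\ge\kappa\rho_i-\kappa\rho_j-\langle g_j,u_i-u_j\rangle-\frac{\rho_i}{200}\|g_i-g_j\|^2\ge0.$$

By (2.1), $P_{Q_1}T_1u_j=\hat u_j$, and so $F(u_j)=\rho_jg_j/200$. Thus (3.12) is exactly the method (1.2). Finally,

$$\|u_n\|\ge\operatorname{dist}(T_1u_n,Q_1)=\rho_n\sqrt{\kappa/200}\ge\theta^n\sqrt{\kappa/200}.\qquad\square$$

**Corollary 3.1.** *The bounds (1.4) hold for every $p\ge1$. In particular, $\log M(p)/\log p\to\sigma-1$.*

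*Proof.* One period of the sequence in Theorem 3.1 has sum at least $2^{k\sigma}\ge(\sqrt2-1)p^\sigma$. For the upper bound, apply Theorem 3.2, where $\gamma_F=1/2$, with $t_n=\min\{t_*,1\}/(n+2)$. $\square$

**Remark 3.1.** The steps $\lambda_j=1/(1-\cos\frac{j\pi}{p+1})$, $1\le j\le p$, have mean $(p+2)/3$. With $\cos\vartheta=1-x$, they satisfy

$$\Big|\prod_{j=1}^p(1-x\lambda_j)\Big|=\Big|\frac{\sin(p+1)\vartheta}{(p+1)\sin\vartheta}\Big|<1\quad\text{for }0<x\le1.$$

By Corollary 3.1, for large $p$ no ordering of these steps is admissible. So stability on linear problems does not imply admissibility.

**Remark 3.2.** Since $C=H$ in Theorem 3.2, the counterexample also applies to the projected method of [13] and, with $t_n=0$, to Byrne's CQ algorithm [2]. We have not determined whether the logarithm in (1.4) can be removed, or whether the upper bound holds when only finite-dimensional problems are allowed.

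## 4. RELAXED ITERATIVE METHODS

Suppose that $C$ and the $Q_i$ are sublevel sets of convex functions. The relaxed method of [11, Section 4] replaces them in $F$ by half-spaces. If $Q_i=\{\varphi_i\le0\}$, it uses

$$Q_{i,n}=\{y:\varphi_i(T_iu_n)+\langle\xi_{i,n},y-T_iu_n\rangle\le0\}$$

for an arbitrary $\xi_{i,n}\in\partial\varphi_i(T_iu_n)$, and it treats $C$ in the same way. Theorem 3.1 has no counterpart for this method: the steps in [11, Theorem 4.1] cannot be allowed to exceed $2\gamma_F$ even once per period.

**Theorem 4.1.** *Let $\{\lambda_n\}$ be positive and $p$-periodic, with $\lambda_j>2$ for some $j$. There are a consistent problem with $H=\mathbb R$, a choice of subgradients, and $t_*>0$ such that the relaxed method with $U=I$, $\varepsilon_n=\lambda_n\gamma_F$, and $u_0=1$ satisfies $|u_n|\to\infty$ for every $\{t_n\}\subset[0,t_*]$.*

*Proof.* Let $C=\mathbb R$, described by the constant function $-1$. For $A>0$, let $T_1u=(Au,0)\in\mathbb R^2$ and $\varphi_1(y)=|y_1|+A|y_2|$. Then $\Omega=\{0\}$, the subdifferentials are bounded, and $\gamma_F=1/(1+A^2)$.

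Choose $\xi_{1,n}=(\operatorname{sgn}u_n,\zeta_n)$, where $\zeta_n=0$ if $n\equiv j\pmod p$ and $\zeta_n=A$ otherwise. The method becomes

$$u_{n+1}=\Big(1-\frac{\lambda_nA^2}{(1+A^2)(1+\zeta_n^2)}-\varepsilon_nt_n\Big)u_n.$$

For $t_n=0$, the product of the factors over one period tends to $1-\lambda_j<-1$ as $A\to\infty$. It remains to fix a large $A$ and then a small $t_*$. $\square$
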